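# On Fixed Pairings as a Means of Priority Scheduling in the PacketEconomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PacketEconomy of Efraimidis and Koutsiamanis, randomly paired packets trade their positions in a router queue. We ask what trades can achieve if the pairs of positions are chosen once and reused in every round. We consider a full queue of $q$ positions, initially in price order, with one arrival and one departure per round. Packets have fixed prices and no deadlines. With two trading periods per round, we show that $(\log q)^{2+o(1)}$ fixed pairs suffice to serve a most expensive waiting packet in every round, for every arrival sequence. With one period this is impossible for $q\ge3$, but the same number of pairs can keep the served packet among the $O(1)$ most expensive ones. The exponent 2 is optimal: either guarantee needs $\Omega(\log^2q)$ fixed pairs, whatever the number of periods.

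## 1 Introduction

The classical rule of Smith [14] tells a router with packets of equal size to serve the packet whose delay is most costly. Efraimidis and Koutsiamanis [6] approach this rule without a scheduler. Their PacketEconomy keeps a FIFO queue, pairs the waiting packets at random, and lets the rear packet of each pair buy the position of the front one. With one trading period per round this takes about $q/2$ negotiations and a fresh random permutation. A packet that outbids all others still waits for order $\sqrt q$ rounds.

In this work, we ask whether the router could pair *the same positions in every round*, and how many pairs it would need to obtain Smith's rule exactly. With few pairs, almost all packets are drifting through long stretches of the queue where nobody examines them. The router keeps no record of where the expensive packets are, and it does not even count rounds. Nevertheless, polylogarithmically many pairs suffice, and we determine the exponent.

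Markets for queue positions are studied, for example, in [11, 19], with emphasis on prices and incentives. Our question is closer to the design of priority queues. Systolic and shift-register queues [9, 10] have fixed wiring but use a linear number of comparators. Pipelined heaps [5] use logarithmically many comparators, but the data determine which cells are compared. Oblivious priority queues have overhead $O(\log^2q)$ in [16] and $O(\log q)$ in [7, 13], and the cells they access change from one operation to the next.

The closest model is that of optical queues built from a switch and fixed delay lines. There, Sarwate and Anantharam [12] prove that $\Omega(\log q)$ lines are necessary, and Tang et al. [15] construct a priority queue with $O(\log^2q)$ lines. That model allows a varying number of packets, but it also has a controller that knows their ranks and sets the switch in every round. To our knowledge, neither a polylogarithmic construction nor a superlogarithmic lower bound was known for a fixed set of pairwise comparisons.

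**Contribution.** All results concern a full, initially sorted queue with fixed prices and no deadlines.

- With two trading periods, $(\log q)^{2+o(1)}$ fixed pairs implement Smith's rule for all arrivals (Theorem 3).
- With one period, exactness is impossible for $q\ge3$. The same number of pairs still ensures that only $O(1)$ waiting packets are more expensive than the served one (Theorem 2).
- For any number of periods, $\Omega(\log^2q)$ fixed pairs are necessary. This holds even if $q^{1-\delta}$ more expensive packets may be left waiting, for any fixed $\delta>0$ (Theorem 4).

**Outline.** Section 2 collects terminology and tools, and Section 3 defines the economy. Section 4 develops the main building block, which Section 5 uses to construct the pairings. The lower bound is proved in Section 6, and Section 7 concludes.

## 2 Preliminaries

Readers familiar with comparator networks [8, Section 5.3.4] will need only the notation of this section. Logarithms are to base 2.

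### 2.1 Circuit Terminology

A *circuit* is a finite directed multigraph whose edges are called wires. Its nodes are *registers*, with one input and one output, and *comparators*, with two inputs, a *high* output and a *low* output. An *open* circuit also has a source with one output and a sink with one input. A *closed* circuit has neither. Every cycle must contain a register.

Between rounds each register holds a packet, which we identify with its price. In a round, each register and the source release a packet. A comparator sends its larger input to its high output and its smaller input to its low output. Each packet stops at the next register or at the sink. *Time* $t$ is the moment after $t$ rounds. Circuits are monotone, in that raising some prices cannot lower the price on any wire. They also commute with every nondecreasing function of the prices.

The *size* of a circuit is its number of registers, and its *cost* is its number of comparators. Its *depth* is the largest number of comparators on a path without registers. The *high route* from a wire follows the circuit and leaves every comparator by its high output. The *low route* is defined likewise.

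A register is *free* if its output wire leads directly to a register. To *tap $u$ over $v$*, for free registers $u$ and $v$, is to pass their output wires through a new comparator. Its high output continues the wire of $u$, and its low output continues the wire of $v$. Tapping disjoint pairs of free registers preserves depth at most 1. With prices 0 and 1, the tap *swaps* when $u$ releases a 0 and $v$ releases a 1.

### 2.2 Two Known Tools

**Fact 1** (Batcher [4]). There is a sorting network on $w$ wires with $O(\log^2w)$ layers of disjoint comparators.

**Fact 2** (Alon and Roichman [3]). For $\lambda>0$ and $g\ge2$ there are $x_1,\dots,x_J\in\mathbb Z_g$, with $J=O_\lambda(\log g)$, such that for every $A\subseteq\mathbb Z_g$ the function $\varphi(s)=|\{j:s+x_j\in A\}|/J$ satisfies
$$\sum_{s\in\mathbb Z_g}\bigl(\varphi(s)-|A|/g\bigr)^2\le\lambda^2g .$$

Indeed, by Hoeffding's inequality and a union bound, random $x_j$ give every nontrivial character an average of modulus at most $\lambda$ with positive probability. Parseval's identity then gives the inequality. For $g=1$ we take $J=1$.

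## 3 An Economy with Fixed Pairs

**The Queue.** There are $q\ge2$ waiting positions, numbered from the front. Between rounds, positions $1,\dots,N$ are occupied, where $N=q-1$. In each round a packet arrives at position $q$, and $b$ trading periods take place. Then the packet at position 1 leaves for service and all others move one position ahead. The initial packets are in nonincreasing order of price. Arrivals are arbitrary, so they may depend on earlier departures.

**Prices and Trades.** The price of a packet is its fixed cost per round of delay, as in Equation (1) of [6]. There are no deadlines. When positions $i<j$ are paired, their packets trade exactly if the packet at $j$ has the higher price. Any payment strictly between $j-i$ times the two prices then benefits both. Payments do not affect later trades.

**Fixed Schemes.** A *fixed scheme* consists of $b$ matchings on $\{1,\dots,q\}$, one for each period, which are used in every round. The matchings need not be perfect. The number of pairs of the scheme is the sum of their sizes.

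**Rank Error.** A scheme has *rank error at most $E$* if, in every round of every run, at most $E$ waiting packets are strictly more expensive than the departing one. It is *exact* if this holds with $E=0$.

A fixed scheme is an open circuit of size $N$ with one comparator for each pair. We first reduce its analysis to two prices, as in the zero-one principle [8].

**Lemma 1.** Consider a fixed scheme and prices in $\{0,1\}$.

(a) After $N$ consecutive arrivals of zeros, the queue contains only zeros, whatever it contained before.

(b) Suppose that in every run starting from all ones, at most $E$ ones are waiting whenever a zero departs. Then the scheme has rank error at most $E$ for arbitrary prices.

*Proof.* A zero never buys a position. By induction, after $t\le N$ arrivals of zeros the last $t$ occupied positions hold zeros. This gives (a).

For (b), take a departure that leaves more than $E$ higher prices waiting. Replace all prices above the departing one by 1, and all others by 0. The initial state now consists of ones followed by zeros. It is reached from all ones by arrivals of zeros, since these cause no trades. This contradicts the hypothesis. ∎

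The next lemma lets us design a circuit without assigning queue positions. Its proof is the Euler tour argument of van Aardenne-Ehrenfest and de Bruijn [17].

**Lemma 2.** Suppose an open circuit has size $N$, cost $c$ and depth at most $b$, and the high route from every wire ends at the sink. Then it is the circuit of a fixed scheme with $N+1$ positions, $c$ pairs and $b$ periods.

*Proof.* Walk from the source, leaving a comparator by its low output on the first visit and by its high output on the second. As long as no wire has been repeated, a node is entered at most as often as it has inputs, so an unused output is available. Hence the walk repeats no wire and ends at the sink.

If the walk uses the output of a register, or the high output of a comparator, then it uses all inputs of that node. Working backwards along high routes from the sink, we see that it uses every wire.

The registers cut the walk into $N+1$ segments, which we number $N+1,N,\dots,1$. These are the positions. The two visits to a comparator lie in different segments, since every cycle contains a register. The high output lies in the later segment, which is the position nearer the front. So each comparator acts as a trade.

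Assign a comparator to period $j$ if $j$ is the largest number of comparators on a register-free path ending at it. These numbers are at most $b$ and strictly increase along each segment. Thus each period is a matching, and the comparators act in the correct order. ∎

## 4 Reservoirs

Throughout this section prices are 0 or 1. We build a circuit that can deliver a packet of either price in every round, provided that it contains enough packets of that price.

**Definition 1.** Let $k\ge1$ and $0<\alpha\le1/2$. Consider a closed circuit of size $n$ and depth at most 1, with $2k$ designated free registers: $k$ *top ports* and $k$ *bottom ports*. It starts with all ones. In each round an environment may turn any packet released by a top port into 0, and any packet released by a bottom port into 1. The circuit is a *$(k,\alpha)$-reservoir* if the following hold for every environment.

- **(R1)** Whenever it contains at least $\alpha n$ ones, all top ports hold 1.
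- **(R2)** Whenever it contains at least $\alpha n$ zeros, all bottom ports hold 0.
- **(R3)** The high route from every wire visits every top port.

Let $f_{k,\alpha}(n)$ be the least cost of a $(k,\alpha)$-reservoir of size $n$.

Tapping a bottom port of one reservoir over a top port of another is a legal environment for both.

### 4.1 Auxiliary Tools

**Lemma 3.** Suppose that for $n$ consecutive rounds a 0 continues from one fixed top port of a reservoir of size $n$, and no packet is changed at a bottom port. Then the reservoir contains only zeros.

*Proof.* Cut the output wire of that top port into a sink and a source. By (R3) and Lemma 2 we obtain a fixed scheme, and Lemma 1(a) applies. By monotonicity, changes at other top ports do no harm. ∎

**Lemma 4.** If $(1-\alpha/2)n\le n'\le n$, then $f_{k,\alpha}(n)\le f_{k+1,\alpha/2}(n')+1$.

*Proof.* Take a $(k+1,\alpha/2)$-reservoir of size $n'$. If $n'<n$, add a cycle of $n-n'$ registers and tap the spare bottom port over one of them. If the result contains $\alpha n$ packets of one price, the original part contains at least $\alpha n'/2$ of them. This gives (R1) and (R2). High routes leave the cycle at the tap and never return, which gives (R3). ∎

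**Lemma 5.** For all $k$ and $\alpha$, a $(k,\alpha)$-reservoir exists for every sufficiently large size.

*Proof.* Let $P$ be large and $w=P^2$. Build a pipeline of $D$ stages of $w$ registers, with at most one layer of comparators between consecutive stages. It applies Batcher's network $k+1$ times. After each of the first $k$ applications there is a stage of free registers, whose highest register is a top port and whose lowest is a bottom port. The last stage is sorted, and $D=O(k\log^2P)$.

Connect register $j$ of the last stage to register $j$ of the first stage through $(j\bmod P)$ further registers. The size is
$$n=wD+w(P-1)/2=(1/2+o(1))P^3 .$$
A lone 1 follows the high route. It returns to the first stage and then visits all top ports, so (R3) holds.

Call the contents of the first stage at time $s$ *batch $s$*, and let $y(s)$ be its number of ones. For negative times we regard the circuit as holding all ones. The number of ones of a batch changes by at most $k$ in the pipeline. The sorted batch is then dealt evenly to the $P$ possible delays. Hence, with $W(s)=\sum_{a=0}^{P-1}y(s-D-a)$,
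$$y(s)\ge W(s)/P-k-P .$$

Suppose there are at least $\alpha n$ ones at time $t$. Let $s$ be a batch that is in the pipeline, so $t-D<s\le t$. Every packet last belonged to a batch in $(t-D-P,\,t]$, and at most $2D$ of these batches are not counted in $W(s)$. Therefore $\alpha n\le W(s)+kP+2Dw$, and
$$y(s)\ge(\alpha/2-o(1))P^2>k .$$
So every batch in the pipeline still contains a 1, and all top ports hold 1. Counting zeros gives (R2) in the same way.

The sizes obtained for consecutive $P$ have ratio tending to 1. Using the construction with $(k+1,\alpha/2)$ and applying Lemma 4 gives all large sizes. ∎

### 4.2 Large Reservoirs from Small Ones

Long delays cost no comparators, and they let many copies of a reservoir share the comparators of one. We connect such groups of copies by expanders, in the spirit of the halvers of Ajtai, Komlós and Szemerédi [1].

**Lemma 6.** For all $k,\alpha$ there are $\kappa,\eta,\rho_0,C$ such that, for all integers $\rho\ge\rho_0$ and $n\ge\rho^3$,
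$$f_{k,\alpha}(n)\le C\,\frac{\log n}{\log\rho}\,\bigl(f_{\kappa,\eta}(\rho^2)+\log n\bigr).$$

*Proof.* Put $m=\rho^2$. Rounding $n$ down to a multiple of $m$ loses at most a fraction $1/\rho$. By Lemma 4 it therefore suffices to treat multiples of $m$, for every $k$ and $\alpha$. Set
$$\eta=\alpha/12,\qquad \kappa=\lceil12k/\eta^2\rceil,\qquad\lambda=\eta^2/4 .$$
Let $R$ be a cheapest $(\kappa,\eta)$-reservoir of size $m$. We take $\rho_0$ large in terms of $k$ and $\alpha$.

**Layers.** The *$h$-dilation* of $R$ replaces every register by a path of $h$ registers, with offsets $0,\dots,h-1$. Its cost equals that of $R$. The packets at a common offset form a *copy* of $R$. Each of the $h$ copies performs one round of $R$ whenever it passes from offset $h-1$ to offset 0.

A port becomes a *lane* of $h$ free registers. *Slot $s$* of a lane is the place that is at offset 0 at time $s$ and then moves along the lane. It belongs to copy $s\bmod h$. We will only lower packets on top lanes and only raise them on bottom lanes. Consequently, each copy satisfies (R1) and (R2) whenever it is at offset 0.

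We use layers $1,\dots,r$, which are dilations of $R$ by
$$1,\ \rho,\ \dots,\ \rho^\Lambda,\ h_*,\ \rho^\Lambda,\ \dots,\ \rho,\ 1 .$$
Here $h_*=n/m-2(1+\rho+\dots+\rho^\Lambda)$, and $\Lambda$ is the largest integer for which $h_*\ge\rho^\Lambda$. Then $h_*<3\rho^{\Lambda+1}$, the total size is $n$, and $r=O(\log n/\log\rho)$. The ports of the new circuit are $k$ top ports of layer 1 and $k$ bottom ports of layer $r$.

**Links.** Consider layers $i$ and $i+1$. Let $g$ be the smaller of their dilations and $H$ the larger, breaking a tie arbitrarily. Then $H\le3\rho g$, and either $g=1$ or $g\ge\rho$.

Take $x_1,\dots,x_J\in\mathbb Z_g$ from Fact 2. Choose distinct offsets $e_1,\dots,e_J$ and distinct offsets $e'_1,\dots,e'_J$ in $[0,g)$, with $e_j-e'_j\equiv x_j\pmod g$. This can be done greedily, because $2(J-1)<g$.

Match the $\kappa$ bottom lanes of layer $i$ with the $\kappa$ top lanes of layer $i+1$. On each matched pair of lanes place $J$ taps, always with layer $i$ over layer $i+1$. Tap $j$ uses offset $e_j$ in the lane of length $H$ and offset $e'_j$ in the other lane. At this tap, slot $s$ of the former lane meets slot $s+e_j-e'_j$ of the latter.

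The circuit has depth 1 and the claimed cost. A high route in layer $i+1$ reaches a top lane and there passes to layer $i$. It never passes back, so (R3) follows from (R3) for layer 1.

**Flow through a link.** Put $p=3H$. We claim:

> (∗) If at time $t_0$ at least a fraction $3\eta$ of layer $i$ is zeros and at least a fraction $3\eta$ of layer $i+1$ is ones, then at least $kp$ swaps occur between these layers in the next $p$ rounds.

Call a copy in layer $i$ *good* if it has at least $2\eta m$ zeros at time $t_0$. Call a copy in layer $i+1$ good if it has at least $2\eta m$ ones. In each layer at least a fraction $\eta$ of the copies is good.

Within $p$ rounds a copy makes at most $9\rho+1$ full or partial passages along its lanes. A good copy thus loses at most $\kappa(9\rho+1)\le\eta m$ packets of the relevant price. Hence its slots on the linking lanes that start in this interval start with 0 in layer $i$, and with 1 in layer $i+1$. When two such slots meet, either they swap or one of them has already swapped.

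Fix a matched pair of lanes. Let $A\subseteq\mathbb Z_g$ be the set of good copies in the layer of dilation $g$. Let $I$ be the set of slots $s\in[t_0+H,\,t_0+2H)$ of good copies in the other layer, so $|I|\ge\eta H$. These slots and all their partners start after time $t_0$ and meet by time $t_0+p$.

The number of meetings of a slot of $I$ with a slot of a good copy is $J\sum_{s\in I}\varphi(s)$, with $\varphi$ as in Fact 2. Over $H$ consecutive integers, the squared deviations of $\varphi$ from $|A|/g$ sum to at most $2\lambda^2H$. By Cauchy–Schwarz,
$$\sum_{s\in I}\varphi(s)\ge\eta^2H-\sqrt2\,\lambda H\ge\eta^2H/2 .$$
Each slot has $J$ meetings and each swap involves two slots. So this pair of lanes sees at least $\eta^2H/4$ swaps. The $\kappa$ pairs of lanes together see at least $3kH=kp$, which proves (∗).

**An invariant.** Let $n_i$ be the size of layer $i$, and let $S_i=n_1+\dots+n_i$. Let $Z_i$ count the zeros in layers $1,\dots,i$, and let $B_i$ count the ones in the remaining layers. We show that at all times, for $0\le i\le r$,
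$$Z_i\le6\eta S_i\qquad\text{or}\qquad B_i\le6\eta(n-S_i).\tag{1}$$
This is trivial for $i=0$, for $i=r$, and at time 0. The environment adds at most $k$ per round to each of $Z_i$ and $B_i$. A swap between layers $i$ and $i+1$ lowers both by one. Nothing else changes them.

Suppose (1) first fails at time $t$, for index $i$. Take $p$ as in (∗) for this link. Since $\rho$ is large,
$$kp\le9k\rho g\le3\eta\min(n_i,n_{i+1}).$$
Also $t\ge p$, because $kt\ge Z_i(t)>6\eta n_i$. At time $t-p$ we have
$$Z_i>6\eta S_i-kp,\qquad B_i>6\eta(n-S_i)-kp .$$

Apply (1) for $i-1$ at that time. Under its first alternative, layer $i$ has more than $6\eta n_i-kp\ge3\eta n_i$ zeros. Under the second, it has fewer than $6\eta n_i+kp\le9\eta n_i$ ones, and so again at least $3\eta n_i$ zeros. Symmetrically, (1) for $i+1$ shows that layer $i+1$ has at least $3\eta n_{i+1}$ ones.

By (∗), neither $Z_i$ nor $B_i$ is larger at time $t$ than at time $t-p$. So (1) already failed at time $t-p$, a contradiction.

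Finally, suppose the circuit contains at least $\alpha n=12\eta n$ ones. Then $B_1\ge12\eta n-m>6\eta n$, so (1) gives $Z_1\le6\eta m$. Layer 1 is $R$ itself and has at least $\eta m$ ones, so its top ports hold 1. This is (R1). The same argument at $i=r-1$ gives (R2). ∎

**Theorem 1.** For all $k,\alpha$ and every integer $d\ge1$, we have $f_{k,\alpha}(n)=O_{k,\alpha,d}\bigl((\log n)^{1+1/d}\bigr)$ as $n\to\infty$.

*Proof.* We use induction on $d$, for all $k$ and $\alpha$ together. For $d=1$, apply Lemmas 5 and 6 with a large constant $\rho$. To pass from $d$ to $d+1$, take $\rho=\lceil2^{(\log n)^{d/(d+1)}}\rceil$. The induction hypothesis gives $f_{\kappa,\eta}(\rho^2)=O(\log n)$. Lemma 6 then gives $O((\log n)^{1+1/(d+1)})$. ∎

## 5 Priority Service with Fixed Trades

A reservoir may hide a constant fraction of ones. We first reduce this to a constant number, and then treat the cases of one and two trading periods.

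### 5.1 The Store

**Lemma 7.** There are absolute constants $\sigma$ and $L$ with the following property. For each $n\ge48\sigma$ there is a closed circuit, the *store*, of size $n$, depth 1 and cost at most $(\log n)^{2+o(1)}$. It has a free register, the *outlet*, which every high route visits.

Start the store with all ones, and let the environment turn any packets released by the outlet into 0. If the outlet holds 0 at time $t$, then:

(a) the store contains fewer than $L$ ones;

(b) no ones remain after any $L$ consecutive rounds, following time $t$, in which a 0 continues from the outlet.

*Proof.* Choose $\sigma\ge4$ so that $(16,1/64)$-reservoirs of all sizes at least $\sigma$ exist. We use cheapest such reservoirs.

Level 0 is one reservoir of size $n_0$, where $16\sigma\le n_0\le16\sigma+15$ and $n_0\equiv n\pmod{16}$. For $1\le i\le r$, level $i$ consists of 16 reservoirs of a common size $s_i\in[\sigma2^i,\,3\sigma2^i]$, and we put $n_i=16s_i$. For a given $r$, the sum of the $s_i$ can be any integer between $\sigma(2^{r+1}-2)$ and three times that number. These ranges cover all integers from $2\sigma$ on. We can thus make the total size $n$, with $r=O(\log n)$.

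For each reservoir of level $i$ and each reservoir of level $i+1$, tap a bottom port of the former over a top port of the latter, using no port twice. The outlet is a top port of level 0. By (R3), high routes climb through the levels and visit the outlet. Theorem 1 bounds the cost by $O_d((\log n)^{2+1/d})$ for every $d$.

Let $K$ be the number of ones in the store. It never increases, and it drops by at most one per round. Ones move only towards level 0. Put $T_i=3\sigma2^i$.

**Claim 1.** For $1\le i\le r+1$, if $K\le T_i$ then levels $i,\dots,r$ contain no ones.

We use downward induction, the case $i=r+1$ being empty. Initially $K\ge n_r>T_{r+1}$. Consider the first time at which $K=T_{i+1}$. From then on, the levels beyond $i$ contain no ones.

The ones now in level $i-1$, together with all that enter it later, number at most $T_{i+1}\le\frac34n_{i-1}$. By averaging, some reservoir of level $i-1$ is at least one quarter zeros at all later times. By (R2), its bottom ports always hold 0. It therefore feeds zeros to a fixed top port of every reservoir of level $i$.

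By Lemma 3, level $i$ has no ones after $s_i$ rounds. Since $s_i\le T_{i+1}-T_i$, this happens by the time $K$ reaches $T_i$. Claim 1 follows.

**Claim 2.** Let $Y_i$ count the ones in levels $0,\dots,i$, and let $S_i=n_0+\dots+n_i$. Then $Y_i\ge\min(S_i/32,\,K)$ at all times.

Suppose this first fails at time $t+1$, for index $i$. Some level beyond $i$ then contains a one. So $i<r$, and Claim 1 gives
$$K(t)\ge K(t+1)>T_{i+1}\ge S_{i+1}/32 .$$
Hence $Y_j(t)\ge S_j/32$ for all $j\le i+1$. On the other hand, $Y_i(t)\le Y_i(t+1)+1<S_i/32+1$.

At time $t$, level $i$ therefore has fewer than $n_i/32+1$ ones, and level $i+1$ has more than $n_{i+1}/32-1$ ones. All levels have size at least 64. So some reservoir of level $i$ has at least a fraction $1/64$ of zeros, and some reservoir of level $i+1$ has at least a fraction $1/64$ of ones. The tap between them swaps in the next round. At most one 1 leaves through the outlet, so $Y_i(t+1)\ge Y_i(t)\ge S_i/32$. This contradiction proves Claim 2.

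If $K\ge n_0/32$, then Claim 2 and (R1) show that the outlet holds 1. So if it holds 0, then $K<n_0/32$, and by Claim 2 all ones are in level 0 from then on. Taking $L=16\sigma+15$ gives (a), and Lemma 3 gives (b). ∎

### 5.2 One Trading Period

**Theorem 2.** There is an absolute constant $E_0$ such that, for every $q$, some fixed scheme with one period and at most $(\log q)^{2+o(1)}$ pairs has rank error at most $E_0$. For $q\ge3$, no fixed scheme with one period is exact.

*Proof.* If $N<48\sigma$, the scheme without pairs has bounded rank error. Otherwise take a store of size $N$, and compare the arriving packet with the packet released by the outlet. The larger goes to the sink and the smaller continues in the store. By Lemma 2 this is a scheme with one period. A zero departs only when the outlet holds 0, so Lemmas 7(a) and 1(b) bound the rank error by $L$.

For the second statement, start with prices $1,0,\dots,0$ and let prices 2 and 0 arrive. An exact scheme must serve the 2 at once, so $\{1,q\}$ is a pair and the 1 moves to position $q$. In the next round the 1 is at position $q-1$. This is neither position 1 nor its partner, so a 0 departs. ∎

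### 5.3 Two Trading Periods

A second period lets us keep a constant number of ones in reserve for the rounds in which the store fails to deliver.

**Theorem 3.** For every $q$ there is an exact fixed scheme with two periods and at most $(\log q)^{2+o(1)}$ pairs. Only $O(1)$ of the pairs are needed in the second period.

*Proof.* Let $M=L^2$, and assume first that $q$ is large. Take a store of size $N-M-1$ and registers $z,d_1,\dots,d_M$, each with a wire returning to itself. Let $x$ be a wire from the source to the sink. Insert the following comparators, where the first member of each pair receives the larger packet:

- Period 1: $(x,z)$ and $(d_1,d_2),(d_3,d_4),\dots$, alongside the comparators of the store.
- Period 2: $(z,\text{outlet})$ and $(x,d_1),(d_2,d_3),(d_4,d_5),\dots$

High routes lead from the outlet to $z$ and then to $x$. They also lead from each $d_j$ through $d_{j-1},\dots,d_1$ to $x$. By Lemma 2 this circuit is a fixed scheme with two periods. By Lemma 1(b), it suffices to consider prices 0 and 1, starting from all ones.

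The *reserve* $d_1,\dots,d_M$ is the usual odd-even linear array. A zero placed in $d_1$ advances one step per period until it reaches $d_M$ or the block of zeros ending there. Moving zeros are at least two steps apart and do not obstruct each other. Hence the first $M$ zeros that $x$ presents in period 2 are exchanged for ones, after which the reserve holds only zeros.

Call a round a *failure* if $z$ holds 0 at its end. In such a round the outlet releases a 0, a 0 continues from it, and no one leaves the store. In the next round $z$ still holds 0 after period 1. So that round is either another failure or removes a one from the store.

By Lemma 7(a), the store has fewer than $L$ ones from the first failure on. By Lemma 7(b), there cannot be $L$ consecutive failures while it contains a one. Therefore fewer than $L^2=M$ failures occur while the store contains a one.

Now, $x$ carries 0 after period 1 only if the preceding round was a failure. A zero can depart only after the reserve has absorbed $M$ zeros, and hence only after at least $M$ failures. At one of these failures the store had no ones. From then on, both $z$ and the store hold only zeros. Thus no ones are waiting when a zero departs.

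For the finitely many smaller $q$, use the reserve alone with $M=N$. ∎

## 6 The Number of Pairs

We now show that the exponent 2 cannot be lowered. Each scale of ranks needs logarithmically many comparisons per packet, and a fixed pair can work effectively on only one scale.

In the *rising run* of an open circuit, all initial packets have price $\infty$ and the packet arriving in round $s$ has price $s$. A *meeting* is a comparison of two packets of finite price. The proof of the next lemma removes cycles one at a time, as in Wilson's cycle popping [18].

**Lemma 8.** In the rising run of any open circuit, every comparator has an integer threshold $\theta$ such that each meeting at it involves one price at most $\theta$ and one price above $\theta$.

*Proof.* We use induction on the cost. If the low route from the source reaches the sink, then it repeats no node. All finite packets follow it, and there are no meetings.

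Otherwise the low route consists of a path to a comparator $v$, followed by a cycle $\Gamma$ that shares only $v$ with the path. Let the path have $\tau$ registers and the cycle $\ell\ge1$ registers. Until the first meeting, all finite packets follow the low route. So the first meeting is between packets 1 and $\ell+1$, at $v$, in round $\tau+\ell+1$.

At the start of that round, packets $1,\dots,\ell$ occupy all registers of $\Gamma$, and no later packet has reached $\Gamma$. They are the cheapest packets, so they circulate on $\Gamma$ forever without meeting each other. Any later packet that reaches a comparator of $\Gamma$ meets one of them and leaves by the high output. Thus $\theta=\ell$ works for all comparators of $\Gamma$.

Delete $\Gamma$, joining the other input of each of its comparators to the high output. Packets $\ell+1,\ell+2,\dots$ move exactly as in the rising run of this smaller circuit, with rounds and prices shifted by $\ell$. The first $\ell$ packets have no meetings outside $\Gamma$. The induction hypothesis supplies the remaining thresholds. ∎

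For a fixed scheme and $n\le N$, let $X(n)$ count the meetings in rounds $1,\dots,N$ of the rising run between two of the packets $N-n+1,\dots,N$. We bound it from below using Alekseyev's argument for selection networks [2, 8].

**Lemma 9.** Suppose a fixed scheme has $c$ pairs and rank error at most $E$. Then, for every integer $D\ge E+1$,
$$X(n)\ge\bigl(n-(2c+1)D-E\bigr)\log\frac{D}{E+1}.$$

*Proof.* Give the initial packets price 3 and the first $N-n$ arrivals price 0. Call the next $n$ arrivals *test packets*, and give each of them price 1 or 2.

Circuits commute with nondecreasing functions of the prices. So the wires that carry test packets in each round do not depend on these choices, and they are the same as in the rising run. By Lemma 1(a), the queue at time $N$ consists of the $N$ arrivals. The test packets thus pass through a comparator network with $n$ inputs and $X(n)$ comparators.

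For a wire $v$ of this network, let $\mu(v)$ be the least number of inputs of price 2 that can put a 2 on $v$. If the inputs of a comparator have values $\mu\le\mu'$, then its high output has value $\mu$ and its low output has value at most $\mu+\mu'\le2\mu'$. The product of the $n$ current values is initially 1 and at most doubles at each comparator. Summing over the final positions of the test packets gives
$$\sum_v\log\mu(v)\le X(n).\tag{2}$$

Call position $i$ *deep* if none of $i,i-1,\dots,i-D+1$ equals 1 or belongs to a pair. A packet in a deep position stays in the queue for the next $D$ rounds. At most $(2c+1)D$ positions are not deep.

Suppose that $E+1$ deep positions have $\mu\le D/(E+1)$. Take the union of the corresponding sets of inputs. By monotonicity, we can put a 2 in all these positions using at most $D$ test packets of price 2. Now let $D$ zeros arrive. One of the next $D$ departures has price below 2, while $E+1$ packets of price 2 are waiting. This contradicts the bound on the rank error.

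Hence all but $(2c+1)D+E$ terms of (2) exceed $\log(D/(E+1))$, and the others are nonnegative. ∎

**Theorem 4.** There is an absolute constant $Q_0$ with the following property. If $Q=(q-1)/(E+1)\ge Q_0$, then every fixed scheme with rank error at most $E$ has at least $\frac1{40}\log^2Q$ pairs, whatever its number of periods.

*Proof.* Let $c$ be the number of pairs. We may assume $c\le\log^2Q$. Let $n$ range over the powers of two in $[N/\sqrt Q,\,N]$, of which there are at least $\lfloor\frac12\log Q\rfloor$.

Apply Lemma 9 with $D=\lfloor n/(8c+4)\rfloor$. Since $n\ge(E+1)\sqrt Q$ and $Q$ is large, we have $E\le n/4$ and $D/(E+1)\ge Q^{1/4}$. Hence
$$X(n)\ge\tfrac18\,n\log Q .$$

Now consider a comparator with threshold $\theta$ from Lemma 8, and put $u=N-\theta$. It contributes to $X(n)$ only if $0<u<n$. Each of its meetings involves a packet that arrived after round $\theta$, so it contributes at most $u$. Its contribution to $\sum_nX(n)/n$ is therefore at most $\sum_{n>u}u/n\le2$. Summing over the comparators,
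$$2c\ \ge\ \sum_n\frac{X(n)}n\ \ge\ \frac18\log Q\cdot\Bigl\lfloor\frac12\log Q\Bigr\rfloor .$$
For large $Q$ this gives the theorem. ∎

## 7 Conclusion

In a full, initially sorted queue with fixed prices and no deadlines, mutually profitable trades between fixed positions can implement Smith's rule exactly. With two or more trading periods, the least number of pairs that achieves this is $(\log q)^{2+o(1)}$.

The constants of our construction are large, and we do not claim that it is practical at present queue sizes. It remains open whether $O(\log^2q)$ pairs suffice. Two features of the original PacketEconomy also lie outside our analysis: deadlines, and prices that depend on the inventory of a packet. With either of them a trade is no longer a comparison of two fixed numbers, so the reduction to two prices does not apply.
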